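\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\AddPath}{\textsc{AddPath}}
\newcommand{\MinPath}{\textsc{MinPath}}

\title{Minimum Cuts at the Cost of Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized cache-oblivious algorithm that finds an exact minimum cut of a weighted undirected graph, with constant success probability, within the number of cache misses needed to sort the edges.

Let the graph have $n$ vertices and $m$ edges, and let the cache have size $M$ and line width $B$, where $B^2\le M\le m$. With unit-cost real arithmetic, the algorithm takes $O((m/B)\log_M m)$ cache misses, $O(m\log m)$ work and polylogarithmic depth, all in expectation. It is correct with probability at least $2/3$, and with high probability after $O(\log n)$ repetitions. The previous cache-oblivious bound, due to Geissmann and Gianinazzi, is $O((m/B)\log^4 n)$ for high probability.

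The algorithm samples one good spanning tree without constructing a tree packing of the graph. It then searches this tree with $O(m)$ path operations, and we show that any batch of such operations can be executed at the cost of sorting.
\end{abstract}

\section{Introduction}

On current machines it costs far more to move a word through the memory hierarchy than to compute with it, and many cores share that traffic. A good algorithm should therefore have low depth and incur few cache misses, preferably without knowing the parameters of the cache. For graph problems the usual target is $\sort(m)$, the number of cache misses needed to sort the $m$ edges. Randomized algorithms reach this target for connectivity and minimum spanning trees~\cite{Chiang,ABW}.

We show that it can also be reached for the \emph{minimum cut} problem. Our starting point is the work of Geissmann and Gianinazzi~\cite{GG18}, who made Karger's algorithm~\cite{Karger} parallel and cache-efficient by executing its data structure operations in batches. Karger's algorithm first packs spanning trees and then searches a tree for the best cut that crosses it at most twice. Two obstacles separate this scheme from the sorting bound.

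The first obstacle is the packing. It takes polylogarithmically many spanning tree computations, while we can afford to touch the average edge only a constant number of times. We replace the packing by a contraction process. Each round runs a short greedy packing, stops it at a random step, and contracts the cheap edges of the current forest. Up to a small error, the chance that an edge is \emph{chosen} in a round can be charged to the chance that it \emph{becomes a loop} in that round. An edge becomes a loop only once, so nothing accumulates over the rounds. To run the process without repeatedly relabeling all edges, we number the vertices in advance so that the partitions it will produce consist of few intervals.

The second obstacle is the search in the tree. The reduction in~\cite{GG18} generates $O(m\log n)$ path operations, and each of them takes part in $O(\log^2 n)$ merges. We generate $O(m)$ operations, by grouping tree edges according to the first edge that covers them in a random order. We then execute them with a recursion that splits both the tree and the sequence of operations.

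\subsection{Preliminaries}

\subsubsection{Graphs}
The input is an undirected multigraph $G=(V,E)$ with $n\ge2$ vertices, $m\ge n-1$ edges and positive weights $w$. A \emph{cut} is a nonempty proper subset of $V$. An edge \emph{crosses} it if exactly one endpoint is inside, and its \emph{value} is the weight of the crossing edges. The smallest value is $\lambda$. For a partition $P$ of $V$, let $\kappa(P)=|P|-1$, and let $w(P)$ be the weight of the edges between different parts. If there are at least two parts, then every part is a cut. Hence
\begin{equation}\label{eq:partition}
w(P)\ge \lambda\,\kappa(P)/2 .
\end{equation}
In a rooted tree, $v\dn$ is the set of descendants of $v$. A vertex counts among its own descendants and ancestors. We write LCA for lowest common ancestor.

\subsubsection{Model of Computation}
We use the cache-oblivious model~\cite{Frigo}: an ideal cache holds $M$ words in lines of $B$ words, and the algorithm knows neither parameter. Throughout, the cache is tall and the input does not fit into it, that is, $B^2\le M\le m$. We write $\sort(N)=(N/B)\max\{1,\log_M N\}$. Algorithms are fork-join programs. The \emph{work} is the number of operations and the \emph{depth} is the length of the longest chain of dependent operations. As in~\cite{BGS}, cache misses are counted in the sequential depth-first execution.

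A number occupies $O(1)$ words. Arithmetic, $\exp$, $\ln$, and drawing a uniform real from $[0,1]$ take constant time. The last three only steer random choices. Cut values are computed from the weights by additions and subtractions.

A subroutine has \emph{sorting cost} if on inputs of size $N=O(m)$ it takes, in expectation, $O(N\log m)$ work, $\log^{O(1)}m$ depth, and $O((N/B)\log_M m)+\log^{O(1)}m$ cache misses. Since $m/B\ge\sqrt m$, the additive terms are harmless:

\begin{observation}\label{obs:cost}
A sequence of $\log^{O(1)}m$ calls to subroutines of sorting cost, whose inputs have expected total size $O(m)$, takes $O(\sort(m))$ cache misses, $O(m\log m)$ work and $\log^{O(1)}m$ depth in expectation.
\end{observation}

\subsubsection{Randomization}
Our algorithm always returns a cut, which may fail to be minimum. \emph{With high probability} means with probability $1-n^{-c}$ for any fixed $c$. To \emph{draw clocks} is to give every edge $e$ an independent exponential variable of rate $w(e)$, the time at which $e$ \emph{rings}. The minimum spanning tree with respect to these times is a \emph{clock tree}. It is the tree built by random contraction~\cite{KS}.

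\subsection{Related Work}

\subsubsection{Sequential Minimum Cut}
Karger's algorithm takes $O(m\log^3 n)$ time~\cite{Karger}. Gawrychowski, Mozes and Weimann~\cite{GMW} improved this to $O(m\log^2 n)$, and Mukhopadhyay and Nanongkai~\cite{MN} gave a different search in the tree. Recently Gholami, Hajiaghayi and Mittal~\cite{GHM} obtained a deterministic linear-time algorithm. Sun~\cite{Sun} obtains linear time also for the cactus of all minimum cuts and for the best cut that crosses a given tree at most twice. These are algorithms for the random access machine, and the bound on cache misses that follows from their running time is $O(m)$. Like ours, they build forests using prices on the edges and continue on contracted graphs. They cover all near-minimum cuts by a constant number of circular orders, whereas we only bound the probability that each edge enters one random tree. We use none of their results.

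\subsubsection{Parallel Minimum Cut}
The first algorithm with near-linear work and polylogarithmic depth is that of~\cite{GG18}, with $O(m\log^4 n)$ work and $O(\log^3 n)$ depth. Anderson and Blelloch~\cite{AB} lowered the work to $O(m\log^2 n)$, in part by executing a batch of path operations with logarithmic work per operation. L\'opez-Mart\'inez, Mukhopadhyay and Nanongkai~\cite{LMN} lowered the work for non-sparse graphs.

\subsubsection{Cache-Efficient Minimum Cut}
Geissmann and Gianinazzi gave a cache-oblivious algorithm with $O(\sort(m)\log^4 n)$ misses~\cite{GG17} and improved it to $O((m/B)\log^4 n)$~\cite{GG18}. We know of no later bound stated for this model.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, is a cache-oblivious algorithm that finds a minimum cut with probability at least $2/3$ and incurs $O(\sort(m))$ cache misses in expectation. To our knowledge, no better bound is known even for deciding whether a graph is connected, that is, whether $\lambda>0$. Table~\ref{tab} compares the result with earlier work. High probability costs an extra factor $O(\log n)$, which still improves on~\cite{GG18} by a factor $\log^2 n\log M$ for simple graphs. The depth is polylogarithmic, but its exponent is much larger than three. We have not optimized it or the constants.

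\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
& Cache misses & Work & Correctness\\
\midrule
\cite{GG17} & $O(\sort(m)\log^4 n)$ & $O(m\log^5 n)$ & high probability\\
\cite{GG18} & $O((m/B)\log^4 n)$ & $O(m\log^4 n)$ & high probability\\
\cite{GHM,Sun} & $O(m)$ & $O(m)$ & deterministic\\
This paper & $O(\sort(m))$ & $O(m\log m)$ & probability $2/3$\\
This paper & $O(\sort(m)\log n)$ & $O(m\log m\log n)$ & high probability\\
\bottomrule
\end{tabular}
\caption{Exact minimum cut in weighted graphs. Our bounds hold in expectation.}
\label{tab}
\end{table}

The algorithm has three parts, each of sorting cost. Section~\ref{sec:minpath} executes any batch of Minimum Path operations (Theorem~\ref{thm:minpath}). Section~\ref{sec:tree} samples a spanning tree that, with constant probability, crosses a fixed minimum cut at most twice (Theorem~\ref{thm:tree}). Section~\ref{sec:cut} finds, with constant probability, the best cut that crosses a given tree at most twice (Lemma~\ref{lem:two}).

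\section{Background}

\subsection{Karger's Reduction}
If a random spanning tree contains each edge $e$ with probability at most $\gamma w(e)/\lambda$, then a minimum cut is crossed by at most $\gamma$ tree edges in expectation. For a constant $\gamma<3$, it is thus crossed at most twice with constant probability. Karger~\cite{Karger} draws such a tree from an approximately maximum tree packing. It then remains to examine the cuts defined by one or two tree edges.

\subsection{Minimum Path}
The Minimum Path problem of~\cite{Karger,GG18} concerns a fixed rooted tree with weights on its vertices. The update $\AddPath(v,x)$ adds $x$ to the weight of every ancestor of $v$. The query $\MinPath(v)$ reports a lightest ancestor of $v$ and its weight. A \emph{batch} is a sequence of such operations that is known in advance. Each query must be answered as if the sequence were executed in order.

\subsection{Cache-Oblivious Primitives}

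\begin{lemma}[Blelloch, Gibbons and Simhadri~\cite{BGS}]\label{lem:prim}
On $N$ items, prefix sums, merging and matrix transposition take $O(N)$ work, $O(\log N)$ depth and $O(1+N/B)$ cache misses. Sorting takes $O(N\log N)$ work, $O(\log^2N)$ depth and $O(1+\sort(N))$ cache misses. List ranking has sorting cost.
\end{lemma}

By the Euler tour technique (see also~\cite{Chiang,Arge}), we can therefore root a forest and compute its components, depths, preorder numbers and subtree sums at sorting cost. Moving data between vertices and their incident edges takes a constant number of sorts. We use these facts without further mention.

\section{Cache-Oblivious Minimum Path}\label{sec:minpath}

We solve a slightly more general problem, which is closed under contracting parts of the tree. The three-number summaries below are those of Anderson and Blelloch~\cite{AB}. The recursion follows the sample sort of~\cite{BGS}, in the spirit of distribution sweeping~\cite{BF}.

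\subsection{Problem Statement}
A \emph{labeled tree} is a rooted tree with at most two children per node and one distinguished node, the \emph{anchor}. Node $v$ has a label $(a(v),\pi(v),\mu(v))$, whose last two entries may be $\infty$. Its value is
\[
\val(v)=\pi(v)+\sum_{u\in v\dn\setminus\{v\}}a(u).
\]
The \emph{summary} of the tree is the triple $(\bar a,\bar\pi,\bar\mu)$, where
\begin{itemize}
\item $\bar a$ is the sum of all $a(v)$,
\item $\bar\pi$ is the smallest value of an ancestor of the anchor, and
\item $\bar\mu$ is the minimum of all $\mu(v)$ and of the values of the nodes that are not ancestors of the anchor.
\end{itemize}
An \emph{update} replaces the label of one node. Updates have distinct times.

An instance consists of two arrays. The first lists the nodes in preorder, each with its depth, its initial label and its number of updates. The second lists the updates, grouped by node in the same order and sorted by time within each group. The output is the initial summary and the summary after every update, sorted by time. The \emph{size} $N$ is the number of nodes plus the number of updates. Instances below a constant size are solved directly. For the others, put
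\[
g=\lceil\log^2N\rceil,\qquad s=\lceil g\sqrt N\rceil,\qquad k=\lceil N/s\rceil ,
\]
so that $kg=\Theta(\sqrt N)$.

\subsection{Splitting the Tree}
Going through the nodes in preorder, assign consecutive blocks of the integers $1,\dots,N$ to them, one integer for the node and one for each of its updates. Mark the root, the anchor, and every node whose block contains a multiple of $s$. Then mark the LCA of every two marked nodes that are consecutive in preorder. The marked set now has $O(k)$ nodes and is closed under LCAs.

The \emph{clusters} are the single marked nodes and the components that remain when the marked nodes are deleted. There are $k'=O(k)$ clusters, because the tree is binary. At most one marked node has its parent in a given component, since the LCA of two such nodes would lie in the component. So a component has the form $v\dn$ or $v\dn\setminus z\dn$. It consists of at most two preorder intervals without marked nodes, and its size is therefore less than $2s$.

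The anchor of a component $v\dn\setminus z\dn$ is the parent of $z$. The anchor of any other cluster is its root. Contracting every cluster gives a binary \emph{cluster tree}, which we anchor at the cluster formed by the original anchor.

\begin{observation}\label{obs:cluster}
If every cluster is labeled with its own summary, then the cluster tree has the same summary as the original tree.
\end{observation}
\begin{proof}
Within a cluster, the ancestors of its anchor have all lower clusters among their descendants, and its other nodes have none of them. So the value of the cluster in the cluster tree is the smallest true value of the former nodes, and the third entry of its label accounts for the true values of the latter. The former nodes are ancestors of the original anchor exactly when the cluster is an ancestor of the anchor of the cluster tree. The latter nodes never are.
\end{proof}

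We solve all components recursively and in parallel. A single node needs no recursion, as its summary is its label. Every cluster now has a list of updates to its label in the cluster tree, sorted by time.

\subsection{Splitting the Updates}
Take every $g$-th time from each of these lists, and sort the at most $N/g$ samples. Cut the time axis at every $k$-th sample. This gives $q\le N/(kg)+1=O(\sqrt N)$ \emph{slabs}. A slab contains at most $k$ samples, and hence at most $(k+k')g=O(\sqrt N)$ updates.

Merge each list with the slab boundaries. This divides the updates into a $k'\times q$ matrix of cells, with one row per cluster in preorder and one column per slab. It also gives the label of each cluster at the start of each slab. Rearrange the cells and these labels from row order into column order. Each column, together with a copy of the cluster tree, is then an instance in the required format. Solve these instances recursively and in parallel. By Observation~\ref{obs:cluster}, concatenating their outputs gives the desired summaries.

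\subsection{Running Time}

\begin{lemma}\label{lem:labeled}
An instance of size $N$ is solved with $O(N\log N)$ work, $\log^{O(1)}N$ depth and $O(1+\sort(N))$ cache misses.
\end{lemma}
\begin{proof}
The sequential execution uses $O(N)$ contiguous words of space. So for a small constant $\varepsilon>0$, an instance of size $N\le\varepsilon M$ incurs $O(1+N/B)$ misses. For larger instances $\sqrt N=O(N/B)$. We first show that a call, without its recursive calls, takes $O(N)$ work, polylogarithmic depth and $O(N/B+\sqrt N)$ misses.

Build the prefix sums of the block lengths and a tournament tree over the array of depths. With these, a marked node, an LCA, a child or the end of a subtree is found in $O(\log N)$ steps. The clusters and the cluster tree are thus determined in $O(k\log N)=O(\sqrt N)$ steps. Copying the clusters costs $O(N/B+k)$ misses. Sorting the samples and merging are within the bounds by Lemma~\ref{lem:prim}, since there are at most $N/g$ samples and $k'q=O(N/g)$ cells.

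The rearrangement is the bucket transposition of~\cite{BGS}. The target addresses are found by transposition and prefix sums. To move the cells, recursively halve the longer side of the matrix. Consider a maximal submatrix in this recursion whose sides are at most $\max\{1,\varepsilon B\}$. Each of its rows is read from left to right and each of its columns is written from top to bottom, and the cache can hold a constant number of lines for each. So the submatrix costs $O(1)$ misses per row and column, plus $O(1/B)$ per cell and update. The total is $O((N+k'q)/B+k'+q)$, as required.

A call creates $O(\sqrt N)$ instances. Each has size $O(\sqrt N\log^2N)$, and their total size is at most $2N(1+O(1/\log^2N))$. In particular, the logarithm $x$ of the size drops to at most $\frac x2(1+O(\frac{\log x}{x}))$. As $x$ decreases geometrically along every path of the recursion, both kinds of error factors multiply to a constant. Hence the instances at recursion depth $i$ have total size $O(2^iN)$, and the logarithm of each size is $O(2^{-i}\log N)$.

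Instances larger than $\varepsilon M$ therefore occur only while $2^i=O(\max\{1,\log_MN\})$. Summing $O(2^iN/B)$ over these depths gives $O(\sort(N))$. This also pays for the calls they make to instances that fit into the cache. The recursion ends when $2^i=O(\log N)$, which gives the work. A call has two stages of parallel recursive calls, so a chain of dependent operations passes through $O(\log N)$ calls. This gives the depth.
\end{proof}

\subsection{MinPath and AddPath}

\begin{theorem}\label{thm:minpath}
Executing a batch of Minimum Path operations has sorting cost, where the input size is the number of vertices plus the number of operations.
\end{theorem}
\begin{proof}
Let $U$ exceed twice the sum of the absolute values of all initial weights and increments. Replace $\MinPath(v)$ by $\AddPath(v,-U)$, a query for the lightest vertex of the whole tree, and $\AddPath(v,U)$. Make the tree binary with dummy nodes labeled $(0,\infty,\infty)$.

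If $v$ has initial weight $y$, and the operations $\AddPath(v,\cdot)$ so far add up to $x$, give $v$ the label $(x,y+x,\infty)$. Then $\val(v)$ is the current weight of $v$, and the smallest weight in the tree is $\min\{\bar\pi,\bar\mu\}$ for any anchor. Each \AddPath{} is one update, and all labels are found by sorting and prefix sums. Apply Lemma~\ref{lem:labeled}, storing with every minimum a vertex that attains it.
\end{proof}

\begin{corollary}\label{cor:ops}
A batch may also contain updates to single vertices, and queries for the lightest vertex on the path from $u$ up to, but excluding, a proper ancestor $v$. Batches of LCA queries, and batches of queries for the heaviest edge on the path between two vertices, have sorting cost.
\end{corollary}
\begin{proof}
Let $U$ be sufficiently large. To add $x$ to $v$ alone, follow $\AddPath(v,x)$ by adding $-x$ at the parent of $v$. For the restricted query, put $\MinPath(u)$ between $\AddPath(v,U)$ and $\AddPath(v,-U)$. For the LCA of $u$ and $v$, let the weights be the negated depths and put $\MinPath(u)$ between $\AddPath(v,-U)$ and $\AddPath(v,U)$. For heaviest edges, store each negated edge weight at the lower endpoint and make two restricted queries up to the LCA.
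\end{proof}

We also need minimum spanning forests. The algorithm of Karger, Klein and Tarjan~\cite{KKT} is known to meet the sorting bound in external memory~\cite{Chiang,ABW}. We check that it does so with low depth.

\begin{lemma}\label{lem:msf}
Computing a minimum spanning forest has sorting cost.
\end{lemma}
\begin{proof}
Let there be $N$ edges and $\nu\le2N$ non-isolated vertices. The algorithm of~\cite{KKT} performs two Bor\r{u}vka steps and recurses on a random half of the edges. It discards every edge that is heaviest on the cycle it closes with the resulting forest, and recurses on the rest. Apart from the recursion, this has sorting cost by Corollary~\ref{cor:ops}.

By the sampling lemma of~\cite{KKT}, the expected number of edges in the second call is at most twice the number of non-isolated vertices left by the Bor\r{u}vka steps. So the expected total number $e_d$ of edges at recursion depth $d$ satisfies $e_{d+1}\le e_d/2+2^d\cdot2\nu/4^{d+1}$, which gives $e_d\le(N+d\nu)/2^d$. Stop at depth $\lceil2\log_2\log_2N\rceil$, where $e_d=O(N/\log N)$, and finish each instance with $O(\log N)$ Bor\r{u}vka steps. In all there are $\log^{O(1)}N$ steps of sorting cost, with expected total size $O(N)$.
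\end{proof}

\section{Sampling a Spanning Tree}\label{sec:tree}

\begin{theorem}\label{thm:tree}
There is an algorithm of sorting cost with the following property. For every connected graph and every fixed minimum cut $S^*$ of it, with probability at least $1/25$ the algorithm returns a spanning tree of which at most two edges cross $S^*$.
\end{theorem}

The algorithm grows a forest. Let $P$ be the partition into its current components. An edge is \emph{live} if it joins different parts of $P$, and it \emph{dies} when these parts merge. We write $n_j=(n-1)/2^j$ and $J=\lceil\log_2n\rceil$. Since $n_J<1$, the forest is a spanning tree once $\kappa(P)\le n_J$.

\subsection{Calibrating the Weights}
We do not know $\lambda$, even approximately, but a rough scale will be enough. Call the weights \emph{calibrated} if $\lambda\le10$ and
\begin{equation}\label{eq:cal}
w(P)\ge\frac{\kappa(P)}{8j}\qquad\text{for all $j\ge1$ and all partitions $P$ with $\kappa(P)>n_j$.}
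\end{equation}
Draw clocks. Let $\kappa_t+1$ be the number of components formed by the edges that have rung by time $t$, and let $\tau_j$ be the first time with $\kappa_t\le n_j$. These times can be read off the clock tree, and $\tau_j=\tau_J$ for $j>J$. Multiply all weights by $\hat\sigma=\max_{j\ge1}\tau_j/j$.

\begin{lemma}\label{lem:cal}
The new weights are calibrated with probability at least $0.48$.
\end{lemma}
\begin{proof}
We argue with the old weights. By~\eqref{eq:partition}, $\kappa_t$ decreases at rate at least $\lambda\kappa_t/2$, so $\E[\kappa_t]\le(n-1)e^{-\lambda t/2}$. By Markov's inequality, $\Pr[\tau_j>10j/\lambda]\le2^je^{-5j}$. These bounds sum to less than $0.02$. So $\hat\sigma\lambda\le10$ with probability at least $0.98$.

Let $\sigma$ be the maximum of $\kappa(P)/(j\,w(P))$ over all $j\ge1$ and $P$ with $\kappa(P)>n_j$, and fix a pair that attains it. By time $t=\sigma j/4$, at most $t\,w(P)=\kappa(P)/4$ edges between parts of $P$ have rung in expectation. With probability at least $1/2$, fewer than $\kappa(P)/2$ have. In that case $\kappa_t>\kappa(P)/2>n_{j+1}$, so $\hat\sigma\ge t/(j+1)\ge\sigma/8$. This implies~\eqref{eq:cal} for the new weights.
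\end{proof}

For the rest of this section, $w$ and $\lambda$ refer to the new weights.

\subsection{One Round}\label{sec:round}
A round works in the contracted graph $G/P$. It is a sampled and truncated form of greedy tree packing~\cite{PST,TK}. Its parameters are a \emph{scale} $s>0$ and a number $K$ of steps. Put
\[
c=9/4,\qquad L=45,\qquad A=L\sqrt K,\qquad q_e=1-\exp(-Ls\,w(e)).
\]
Every live edge starts with the \emph{price} $p_1(e)=0$. Step $t=1,\dots,K$ does the following.
\begin{enumerate}
\item Form a sample $H_t$ that contains each live edge $e$ independently with probability $q_e$.
\item Order the live edges by increasing $p_t$, breaking ties by a fixed order. Put $u_t(e)=0$ if the endpoints of $e$ are connected by edges of $H_t$ that precede $e$, and $u_t(e)=1$ otherwise. Then $F_t=\{e\in H_t:u_t(e)=1\}$ is the minimum spanning forest of $H_t$ in this order.
\item For every live edge, sampled or not, put
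\[
p_{t+1}(e)=p_t(e)+\delta_t(e),\qquad\text{where }\ \delta_t(e)=\frac{q_e\,u_t(e)}{s\,w(e)}\in[0,L].
\]
\end{enumerate}
Finally, choose $t\in\{1,\dots,K\}$ and $a\in[0,A]$ uniformly and independently. An edge is \emph{cheap} if $p_t(e)\le c(t-1)+a$. The round adds the set $F$ of cheap edges of $F_t$ to the forest. Let $P'$ be the new partition.

Prices are defined for all live edges because the analysis needs them. Section~\ref{sec:impl} computes only a few of them.

\begin{lemma}\label{lem:round}
For every partition $P$ and every live edge $e$,
\begin{align}
\Pr[e\in F]&\le s\,w(e)\Big(\frac{45}{19}\Pr[e\text{ dies in the round}]+\frac{48}{\sqrt K}\Big),\label{eq:marg}\\
\E[w(P')]&\le\frac{7}{15}\cdot\frac{\kappa(P)}{s}.\label{eq:prog}
\end{align}
\end{lemma}
\begin{proof}
Let $\chi_e$ indicate that $e$ is cheap, and let $X_e=\E[\chi_e\,\delta_t(e)]$, where $t$ is the chosen step. Whether $e\in H_t$ is independent of the pair $(\chi_e,u_t(e))$. Hence
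\begin{equation}\label{eq:X}
\Pr[e\in F]=q_e\,\E[\chi_eu_t(e)]=s\,w(e)X_e .
\end{equation}
The cheap edges form a prefix of the order of step $t$, so $F$ spans all cheap edges of $H_t$. A cheap edge therefore dies unless $u_t(e)=1$ and $e\notin H_t$. With $x=Ls\,w(e)$, this gives
\begin{equation}\label{eq:survive}
\Pr[e\text{ is cheap and survives}]\le(1-q_e)\,\E[\chi_eu_t(e)]=\frac{x}{\exp(x)-1}\cdot\frac{X_e}{L}\le\frac{X_e}{L}.
\end{equation}

To bound $X_e$, fix all samples and let $z_i=p_i(e)-c(i-1)$. Then $z_1=0$, and $z_{i+1}-z_i=\delta_i(e)-c$ lies in $[-L,L]$. If step $i$ is chosen, then $e$ is cheap with probability $\varphi(z_i)$, where $\varphi(z)=\Pr[a\ge z]$. Let $\Psi(z)=\int_0^z\varphi$. Then $\Psi(0)=0$ and $\Psi\le A/2$. Since $\varphi$ is $(1/A)$-Lipschitz, $\varphi(z)\,d\le\Psi(z+d)-\Psi(z)+d^2/(2A)$ for all real $z$ and $d$. Summing over the steps,
\[
\sum_{i=1}^K\varphi(z_i)\,(\delta_i(e)-c)\le\frac A2+\frac{KL^2}{2A}=L\sqrt K .
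\]
Divide by $K$, take the expectation over the samples, and use~\eqref{eq:survive}:
\[
X_e\le c\Pr[e\text{ is cheap}]+\frac{L}{\sqrt K}\le c\Pr[e\text{ dies}]+\frac cLX_e+\frac L{\sqrt K}.
\]
As $c/L=1/20$, solving for $X_e$ and applying~\eqref{eq:X} proves~\eqref{eq:marg}.

For~\eqref{eq:prog}, the argument for~\eqref{eq:X} also gives $\sum_es\,w(e)\,\E[\delta_i(e)]=\E|F_i|\le\kappa(P)$ for each fixed $i$. So $\sum_ew(e)\,\E[p_i(e)]\le(i-1)\kappa(P)/s$. If step $1$ is chosen, then every edge is cheap. If step $i>1$ is chosen, then an edge that is not cheap has $p_i(e)>c(i-1)$. By Markov's inequality, such edges have expected weight at most $\kappa(P)/(cs)$. By~\eqref{eq:X} and~\eqref{eq:survive}, the cheap edges that survive have expected weight at most $\sum_ew(e)X_e/L=\E|F|/(Ls)\le\kappa(P)/(Ls)$. Finally, $1/c+1/L=7/15$.
\end{proof}

\subsection{Scheduling the Rounds}\label{sec:schedule}
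Inequality~\eqref{eq:marg} is useful when $s$ is not much larger than $1/\lambda$, while~\eqref{eq:prog} guarantees progress once $s\ge1/\lambda$. We therefore raise the scale only when contraction stalls, much as Matula's approximation algorithm~\cite{Matula} adjusts its estimate of $\lambda$.

There are \emph{phases} $j=1,\dots,J$. Phase $j$ starts with $\kappa(P)\le n_{j-1}$. Its list of scales is $1.1^i/10$ for $i=0,1,\dots$, up to the first value that is at least $4j$. For each scale in turn, the phase runs a block of $100j$ rounds. It ends after the first block at whose end $\kappa(P)\le n_j$. In particular, the first block is always run. If the list is exhausted, the algorithm gives up.

Let $\rho_j=O(j^2)$ be the number of rounds on the full schedule of phase $j$. Each of them has $K_j=(3000\,\rho_jj^2)^2$ steps, so that
\begin{equation}\label{eq:err}
\sum_j\rho_j\cdot\frac{48}{\sqrt{K_j}}<0.03 .
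\end{equation}

\begin{lemma}\label{lem:schedule}
If the weights are calibrated, then with probability at least $0.11$ the process ends with a spanning tree of which at most two edges cross $S^*$.
\end{lemma}
\begin{proof}
Let $\lambda_j=\max\{\lambda,1/(4j)\}$. By~\eqref{eq:partition} and~\eqref{eq:cal}, $w(P)\ge\lambda_j\kappa(P)/2$ whenever $\kappa(P)>n_j$. Since $1/10\le1/\lambda_j\le4j$, the list of phase $j$ contains a scale $s$ with $1/\lambda_j\le s\le1.1/\lambda_j\le1.1/\lambda$.

Suppose that the phase reaches this scale. Let $Z=\kappa(P)$ if $\kappa(P)>n_j$, and $Z=0$ otherwise. Once $Z$ is zero it stays zero. Otherwise, by~\eqref{eq:prog}, its value $Z'$ after the next round satisfies
\[
\E[Z'\mid P]\le\frac2{\lambda_j}\,\E[w(P')\mid P]\le\frac{14}{15}Z .
\]
The block starts with $Z\le2n_j$, so it ends with $\kappa(P)>n_j$ with probability at most $2(14/15)^{100j}$. These probabilities sum to less than $0.01$. So with probability at least $0.99$, the process produces a spanning tree and uses only scales $s\le1.1/\lambda$.

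Let $Y$ count the edges that cross $S^*$ and are added in a round of scale at most $1.1/\lambda$. Whether a round is run is determined by the earlier rounds, so~\eqref{eq:marg} applies to it conditionally on the past. Every edge dies at most once. Summing over the rounds and using~\eqref{eq:err},
\[
\E[Y]\le\sum_{e\text{ crosses }S^*}\frac{1.1\,w(e)}{\lambda}\Big(\frac{45}{19}+0.03\Big)\le2.64 .
\]
Hence $\Pr[Y\ge3]\le0.88$, and the lemma follows.
\end{proof}

\subsection{Executing the Rounds}\label{sec:impl}
We cannot scan all edges in every phase. Nor can we store the current part of each of the $n$ vertices in every phase. We deal with these two problems in turn.

\subsubsection{Waking the Edges}
The full schedule of phase $j$ is fixed in advance. Imagine that each edge flips its sampling coin for every step of that schedule, whether or not the step is run. Say that the edge is \emph{called} in phase $j$ if one of these coins comes up heads. This happens with probability $1-\exp(-\Lambda_jw(e))\le\Lambda_jw(e)$, independently for different edges and phases, where $\Lambda_j=j^{O(1)}$ is the sum of $Ls$ over all steps of the schedule.

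The \emph{pool} of phase $j$ consists of the called edges that are live at the start of the phase. It contains every sample of the phase. The price of an edge depends only on the samples and on the prices of their edges, so the phase can be run on the pool alone. A step computes $F_t$ by Lemma~\ref{lem:msf}. We have $u_t(e)=0$ exactly when $F_t$ has a path between the endpoints of $e$ whose edges all precede $e$, and Corollary~\ref{cor:ops} decides this for the whole pool. After each round we relabel the endpoints of the pool. Phase $j$ thus makes $j^{O(1)}$ calls of sorting cost on its pool.

\begin{lemma}\label{lem:pool}
Let $W_j$ be the live weight at the start of phase $j\ge2$, or $0$ if the phase is not reached. Then $\E[W_j]\le19n_j$, and the pool has expected size at most $19\Lambda_jn_j$. This holds whether or not the weights are calibrated.
\end{lemma}
\begin{proof}
The first round of phase $j-1$ has $s=1/10$ and $\kappa(P)\le4n_j$. Apply~\eqref{eq:prog} to it and note that the live weight never grows. The coins of phase $j$ are independent of the partition at its start.
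\end{proof}

At the outset, each edge draws the first phase in which it is called, and sleeps until then. When it wakes, we look up the parts of its endpoints. If it is dead, we discard it. Otherwise it joins the pool, draws its coins for this phase conditioned on at least one head, and draws the next phase in which it is called. Drawing a phase takes $O(J)$ work and constant space. The edges that fall asleep together are sorted by waking phase, so each phase reads its edges from at most $J$ contiguous segments. The total number of wake-ups is at most $m$ plus the total size of the pools.

\subsubsection{Storing the Partition}
Before the first phase, draw a new, independent clock tree and number the vertices in a preorder of it. A \emph{run} of $P$ is a maximal interval of vertex numbers that lie in one part. We store $P$ as the sorted table of its runs, each with the name of its part. To look up the endpoints of the waking edges, sort them and merge them with the table. At the end of a phase, rename the parts that have merged and fuse adjacent runs with equal names. Both tasks have sorting cost in the number of runs plus the number of waking edges. Although the numbering is chosen without regard to the process, it keeps the table short.

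\begin{lemma}\label{lem:runs}
If the weights are calibrated, then for every fixed partition $P$ and every $j\ge1$, the expected number of runs of $P$ is $O(1+n_j+j^2w(P))$.
\end{lemma}
\begin{proof}
An Euler tour of the clock tree visits the vertices in preorder and uses every tree edge twice. So the number of runs is at most one plus twice the number of tree edges between different parts of $P$.

Define $\kappa_t$ and $\tau_j$ for the new clocks as before. At most $n_j$ tree edges ring after time $\tau_j$. The edges between parts of $P$ ring at a total rate of at most $w(P)$, and $\tau_j$ is a stopping time. So in expectation at most $w(P)\,\E[\tau_j]$ of them ring by time $\tau_j$. While $\kappa_t=k$ with $n_i<k\le2n_i$, the next merge occurs at rate at least $k/(8i)$ by~\eqref{eq:cal}. Hence
\[
\E[\tau_j]\le\sum_{i=1}^j\ \sum_{n_i<k\le2n_i}\frac{8i}{k}\le\sum_{i=1}^j16i=O(j^2).\qedhere
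\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The process of Section~\ref{sec:schedule} is independent of the numbering. For calibrated weights, Lemmas~\ref{lem:pool} and~\ref{lem:runs} therefore bound the expected total size of the tables at the starts of the phases by $n+\sum_{j=2}^JO(1+j^2n_j)\le c_0n$, for an absolute constant $c_0$. We let the algorithm give up when this total exceeds $100c_0n$. For calibrated weights this has probability at most $0.01$. By Lemmas~\ref{lem:cal} and~\ref{lem:schedule}, the success probability is at least $0.48\cdot(0.11-0.01)>1/25$.

The cost bound does not depend on calibration. The two clock trees have sorting cost, and the tables have total size $O(n)$. The pool of phase $1$ has at most $m$ edges. By Lemma~\ref{lem:pool}, the expected total input size of the calls on the pools is
\[
O(m)+\sum_{j\ge2}j^{O(1)}\,n/2^j=O(m).
\]
The expected number of wake-ups is thus $O(m)$ as well. There are $\log^{O(1)}n$ calls in all, so Observation~\ref{obs:cost} applies.
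\end{proof}

\section{Cache-Oblivious Minimum Cuts}\label{sec:cut}

\begin{theorem}\label{thm:main}
Assume $B^2\le M\le m$ and the unit-cost operations of Section~1.1.2. A cache-oblivious algorithm finds a minimum cut of a weighted undirected graph with probability at least $2/3$, using $O(\sort(m))$ cache misses, $O(m\log m)$ work and $\log^{O(1)}m$ depth in expectation. For error probability $\delta\le1/3$, these bounds grow by a factor $O(\log(1/\delta))$.
\end{theorem}

It remains to search a given spanning tree $T$. We do so with a constant number of batches, each with $O(m)$ operations.

\subsection{Matching Tree Edges by Sampling}
Root $T$ and identify each non-root vertex $v$ with the tree edge above it. An edge of $G$ \emph{covers} $v$ if it crosses $v\dn$. Let $C(v)$ be the weight of the edges that cover $v$, and let $I(u,v)$ be the weight of those that cover both $u$ and $v$. The cut that is crossed by exactly the two tree edges $u$ and $v$ is the symmetric difference of $u\dn$ and $v\dn$. It is crossed by the edges that cover exactly one of $u$ and $v$, so its value is
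\[
C(u,v)=C(u)+C(v)-2I(u,v).
\]
The \emph{level} of an edge of $G$ is the depth of the LCA of its endpoints. An edge covers $v$ exactly when it has an endpoint in $v\dn$ and its level is less than the depth of $v$. We obtain all $C(v)$ as subtree sums, after every edge $e$ has placed $w(e)$ at each endpoint and $-2w(e)$ at their LCA.

Draw new clocks, and let $h(v)$ be the earliest edge that covers $v$. The next lemma combines min-wise sampling~\cite{Broder} with an observation of Mukhopadhyay and Nanongkai~\cite{MN}: the two tree edges of an optimal cut share much of their covering weight.

\begin{lemma}\label{lem:hash}
If $C(u,v)\le\min\{C(u),C(v)\}$, then $\Pr[h(u)=h(v)]\ge1/3$.
\end{lemma}
\begin{proof}
We have $2I(u,v)=C(u)+C(v)-C(u,v)\ge C(u,v)$. The earliest edge that covers $u$ or $v$ covers both with probability $I(u,v)/(I(u,v)+C(u,v))\ge1/3$.
\end{proof}

One batch computes $h$. Sort the $2m$ endpoints by preorder and view this list as a rooted path, so that Corollary~\ref{cor:ops} provides range minima. Start with the weight $m+1$ everywhere. For $d=0,1,\dots$, set the weights of the endpoints of each edge of level $d$ to the rank of its clock. Then, for each $v$ of depth $d+1$, query the range of the endpoints in $v\dn$.

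The next two subsections \emph{report} pairs $(u,v)$, each with a number that is at least $C(u,v)$. Whenever $u\ne v$ and $h(u)=h(v)$, some reported number will be at most $C(u,v)$.

\subsection{Nested Subtrees}
Let $u$ be a proper descendant of $v$. We use a top-down sweep, as in~\cite{GMW}. Start with the weights $C(\cdot)$ on $T$ and weight $0$ at the root. For $d=0,1,\dots$ do the following.
\begin{enumerate}
\item For both endpoints $x$ of every edge $e$ of level $d$, perform $\AddPath(x,-2w(e))$.
\item For every $v$ of depth $d+1$, let $z$ be the endpoint of $h(v)$ in $v\dn$. If $z\ne v$, find the lightest vertex on the path from $z$ up to, but excluding, $v$. Report it together with $v$, adding $C(v)$ to its weight.
\end{enumerate}
When $v$ is treated, the inserted edges with an endpoint in $v\dn$ are exactly those that cover $v$. So every proper descendant $u$ of $v$ has weight $C(u)-2I(u,v)$, and the reported numbers are exact. If $h(u)=h(v)$, then $z\in u\dn$, so $u$ lies on the queried path. The batch has $O(m)$ operations.

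\subsection{Disjoint Subtrees}
View each edge $e$ of $G$ as a \emph{point} $(x_e,y_e)$ of weight $w(e)$, where $x_e$ is the endpoint that comes first in preorder. If $u\dn$ and $v\dn$ are disjoint and $u$ comes first, then $I(u,v)$ is the weight of the points in $u\dn\times v\dn$. Define
\[
\mathcal L_e=\{u:h(u)=e,\ x_e\in u\dn\},\qquad\mathcal R_e=\{v:h(v)=e,\ y_e\in v\dn\}.
\]
The pairs that we have to treat are those in $\mathcal L_e\times\mathcal R_e$ for some $e$. If both sets are nonempty, let $\ell_e$ and $r_e$ be their topmost vertices, and call $\ell_e\dn\times r_e\dn$ the \emph{box} of $e$. The subtrees $\ell_e\dn$ and $r_e\dn$ are disjoint, since each contains an endpoint of $e$ that the other does not.

\subsubsection{The Boxes are Nested}

\begin{lemma}\label{lem:laminar}
Suppose that the boxes of $e$ and $f$ intersect and that $e$ rings before $f$. Then $\mathcal L_e\cap\ell_f\dn=\emptyset$ and $\mathcal R_e\cap r_f\dn=\emptyset$. In particular, the box of $f$ lies strictly inside the box of $e$.
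\end{lemma}
\begin{proof}
Suppose that some $u\in\mathcal L_e$ lies in $\ell_f\dn$. Then $x_e\in\ell_f\dn$. We cannot have $\ell_f\dn\subseteq r_e\dn$, because $x_e\notin r_e\dn$. We cannot have $r_e\dn\subseteq\ell_f\dn$, because $r_f\dn$ meets $r_e\dn$ but not $\ell_f\dn$. So these two subtrees are disjoint, and $y_e\notin\ell_f\dn$. Thus $e$ covers $\ell_f$, which contradicts $h(\ell_f)=f$. The proof for $\mathcal R_e$ is symmetric.

The subtrees $\ell_e\dn$ and $\ell_f\dn$ intersect and $\ell_e\notin\ell_f\dn$, so $\ell_f$ is a proper descendant of $\ell_e$. Likewise, $r_f$ is a proper descendant of $r_e$.
\end{proof}

The boxes therefore form a forest under inclusion, and the smallest box that contains a point is the one whose edge rings last. One batch finds this box for every point, as well as the parent of every box. Start with the weight $0$ on all vertices of $T$ and follow a depth-first traversal.
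\begin{enumerate}
\item On entering a vertex $\ell_f$, query $\MinPath(r_f)$. Then subtract the rank of $f$, a number between $1$ and $m$, from the weight of $r_f$ alone.
\item Next, at the vertex $x$ just entered, query $\MinPath(y)$ for every point $(x,y)$.
\item On leaving $\ell_f$, restore the weight of $r_f$.
\end{enumerate}
Each vertex serves as $\ell_f$ or $r_f$ for at most one $f$, namely its value under $h$. A negative answer names the required box, and the answer $0$ means that there is none. Subtree sums in the forest of boxes then give the total weight of the points in each box.

The \emph{items} of $e$ are weighted pairs of vertices of two kinds. Each point whose smallest box is that of $e$ is an item. For each child of that box, belonging to an edge $f$, the pair $(\ell_f,r_f)$ is an item that stands for all points in the child and carries their total weight. Every point in the box of $e$ is represented by exactly one item of $e$. There are at most $m+n$ items in all.

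\begin{lemma}\label{lem:items}
For $u\in\mathcal L_e$ and $v\in r_e\dn$, the items of $e$ in $u\dn\times v\dn$ have total weight at most $I(u,v)$. Equality holds if $v\in\mathcal R_e$.
\end{lemma}
\begin{proof}
If $(\ell_f,r_f)$ lies in $u\dn\times v\dn$, then so does the whole box of $f$. This gives the inequality. Now let $v\in\mathcal R_e$, and suppose that the child box of $f$ meets $u\dn\times v\dn$. By Lemma~\ref{lem:laminar}, $u\notin\ell_f\dn$ and $v\notin r_f\dn$. Hence $\ell_f\in u\dn$ and $r_f\in v\dn$, so the item is counted.
\end{proof}

\subsubsection{Searching the Boxes}
Start with the weights $C(\cdot)$ on $T$ and treat the boxes one after another. For the box of $e$, go through the vertices $u\in\mathcal L_e$ from bottom to top.
\begin{enumerate}
\item For every item $(x,y)$ of $e$ that has $x\in u\dn$ and is not yet inserted, perform $\AddPath(y,-2\omega)$, where $\omega$ is its weight.
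\item Find the lightest vertex on the path from $y_e$ up to and including $r_e$. Report it together with $u$, adding $C(u)$ to its weight.
\end{enumerate}
Then undo the insertions. By Lemma~\ref{lem:items}, a vertex $v$ on the queried path has weight at least $C(v)-2I(u,v)$. Equality holds on $\mathcal R_e$, and all of $\mathcal R_e$ lies on that path. So the reports have the two promised properties.

Every item causes at most two updates and every tree edge causes at most one query. For $u\in\mathcal L_e$, we have $x\in u\dn$ exactly when the LCA of $x$ and $x_e$ is at least as deep as $u$. The batch can therefore be generated by LCA queries and sorting.

\subsection{Extracting the Minimum Cut}

\begin{lemma}\label{lem:two}
Given a spanning tree $T$ of $G$, a smallest cut among those crossed by at most two edges of $T$ can be found at sorting cost with probability at least $1/3$.
\end{lemma}
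\begin{proof}
Take the smallest among the numbers $C(v)$ and the reported numbers, and return the corresponding cut. If the optimum is attained by one tree edge, this cut is optimal. Otherwise an optimal pair $(u,v)$ satisfies the hypothesis of Lemma~\ref{lem:hash}, so $h(u)=h(v)$ with probability at least $1/3$. In that case some reported number is at most $C(u,v)$. No number is below the value of its cut, so the returned cut is optimal. We have used a constant number of sorts, tree computations and batches, each of size $O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a spanning forest by Lemma~\ref{lem:msf}. If $G$ is disconnected, return a component. Otherwise, a \emph{trial} samples a tree by Theorem~\ref{thm:tree} and applies Lemma~\ref{lem:two} to it with the original weights. If the sampling gives up, the trial returns a single vertex. A trial has sorting cost and finds a minimum cut with probability at least $1/75$. Run $\lceil75\ln(1/\delta)\rceil$ independent trials, evaluate each resulting cut by sorting, and return the best. Observation~\ref{obs:cost} gives the bounds for each trial.
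\end{proof}

\section{Conclusion}

With constant error probability and a tall cache, an exact minimum cut can be found within the cache misses needed to sort the edges, cache-obliviously and in polylogarithmic depth.

We do not know whether $O(\sort(m))$ cache misses suffice for high probability. Our first phase samples at a constant rate, and we have no way to verify a minimum cut at sorting cost. A cache-efficient construction of the circular orders of~\cite{GHM,Sun} would be one route. We also prove no lower bound. It is open whether the sorting bound can be combined with linear work or with depth close to logarithmic.

\end{document}
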